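# Optimal estimation of non-random missingness mechanisms in metabolomics with latent factors and heavy-tailed weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In untargeted metabolomics, the chance that an intensity is recorded depends on the intensity itself. McKennan, Ober and Nicolae estimate this dependence using estimated latent factors as instruments, and prove that some sequence of minimizers of their criterion is asymptotically normal. Their theorem needs more than four moments of the inverse probability weights, a rank condition, and a number of complete metabolites proportional to the sample size $n$. It also excludes the probit link. We construct a globally defined, root-$n$ consistent and asymptotically normal estimator that is free of all these restrictions, provided the complete metabolites load on all $K$ factors. For logistic and $t$ links, $2K$ complete metabolites with sub-Gaussian errors suffice. When their total signal diverges, however slowly, the estimator attains the local minimax risk of an oracle that observes the factors.

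## 1. Introduction

Mass spectrometers fail to report many of the weakest signals in a sample, so the gaps in a metabolomic data matrix are not random. The recorded entries are also correlated across metabolites through a few unobserved factors $c$. McKennan, Ober and Nicolae [1] used the second difficulty to resolve the first. They model the indicator $r$ that a log-intensity $y$ is recorded by $\mathbb P(r=1\mid y)=\pi(y)=\Psi\{\alpha(y-\delta)\}$, with $\Psi$ known. They then estimate $(\alpha,\delta)$ from the restriction

$$\mathbb E\big[b(c)\{1-r/\pi(y)\}\big]=0 \tag{1.1}$$

of Wang, Shao and Kim [2], with principal components of the complete metabolites in place of $c$.

Their main result, Theorem S8.1, gives an asymptotically normal sequence of minimizers of the two-step generalized method of moments (GMM) criterion. It assumes $\mathbb E\,\pi(y)^{-3-\epsilon}<\infty$, a polynomial or exponential left tail for $\Psi$, a full-rank Jacobian, separated factor eigenvalues, and order $n$ complete metabolites. Its proof is local and does not say which minimizer to use.

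Later work has improved the choice of $b$. With observed instruments, Morikawa and Kim [3] and Ai, Linton and Zhang [4] attain the efficiency bound for (1.1). However, no nonzero $b$ gives a moment function of finite variance when $\mathbb E(1/\pi\mid c)=\infty$. This happens for a probit link with normal errors whose standard deviation exceeds $1/\alpha$, and for a logistic link with $t$-distributed errors. Bücker [5] quantifies the cost of a large second moment of the weights. Li, Qin and Liu [6] show that (1.1) can have several roots, and avoid it by assuming a logistic link and a location model for the *recorded* outcomes, with observed covariates. The sequel [7] to [1] requires a polynomial tail for $\Psi$, and its theory treats $(\alpha,\delta)$ as known.

We use a feature of the factor model that (1.1) ignores: the error is independent of the factors. The resulting estimator has the following properties.

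- **(a)** It is root-$n$ consistent and asymptotically normal with no moment condition on the weights or on the error of $y$. The probit link is allowed.
- **(b)** It is built from any global minimizer of a criterion on the whole parameter space. Uniqueness of the population root and the rank condition are proved.
- **(c)** It needs no eigenvalue separation and very few complete metabolites. Standard results for substituting estimated factors need their number to grow faster than $n^{1/2}$ [8]. Here it can grow arbitrarily slowly, or be fixed for logistic and $t$ links.
- **(d)** It attains the oracle local minimax risk, including the constant. When the weights are light-tailed, adding one moment makes it at least as efficient as every GMM estimator based on (1.1).

Several ingredients are established ideas. Estimation from independence restrictions is studied in [9, 10], and our criterion is a weighted form of the kernel covariance in [11]. Comparing error laws only where they are observable is familiar from truncated regression [12] and biased sampling [13]. Using one group of variables as instruments for another goes back to Madansky [14], and our last step is the regularized GMM of Carrasco and Florens [15]. Our identification proof uses the upper tail of the outcome, as do D'Haultfœuille and Maurel [16]; identification with normal errors is treated in [17].

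Section 2 gives the model, Sections 3 and 4 the estimator, and Section 5 the results. Section 6 discusses the hypotheses that we add to those of [1]. Proofs are in the Supplement.

## 2. Notation and problem set-up

### 2.1. Notation

We write $\|\cdot\|$ for Euclidean, Hilbert and operator norms, $\otimes$ for the tensor product, and $^*$ for the adjoint. For an element $\xi$ of a Hilbert space, $\xi\xi^*$ is the operator $\varphi\mapsto\langle\xi,\varphi\rangle\xi$. The smooth compactly supported functions are denoted by $C_c^\infty$. Constants $C$ do not depend on $n$ and may change from line to line.

### 2.2. A model for the data

Fix one metabolite with missing data and suppress its index. Let $\mathcal S$ be a set of $p_s$ complete metabolites. For independent and identically distributed samples $i=1,\dots,n$, assume

$$y_i=\ell^{\mathsf T}c_i+e_i,\qquad y_{ji}=\mu_j+\ell_j^{\mathsf T}c_i+e_{ji}\quad(j\in\mathcal S),$$

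$$\mathbb P\{r_i=1\mid c_i,e_i,(e_{ji})_{j\in\mathcal S}\}=\pi_\theta(y_i)=\Psi\{\alpha(y_i-\delta)\},\qquad \theta=(\log\alpha,\delta)\in\mathbb R^2 .$$

The variables $c_i$, $e_i$ and $e_{ji}$, $j\in\mathcal S$, are mutually independent, and $\mathbb Ee_{ji}=0$. The factor $c_i\in\mathbb R^K$ has an unknown fixed law $G$ with mean zero and covariance $I_K$, where $K$ is known. The law $F$ of $e_i$ is unknown and absorbs the intercept. We observe $r_i$, $r_iy_i$ and $(y_{ji})_{j\in\mathcal S}$.

Split $\mathcal S$ into disjoint sets $\mathcal S_1,\mathcal S_2$ with loading matrices $L_1,L_2$, and put

$$\kappa=\min_{l=1,2}\lambda_{\min}(L_l^{\mathsf T}L_l).$$

These sets, their loadings and their error laws may depend on $n$.

## 3. A road map of the method

Suppose that $u=c+\eta_1$ and $v=c+\eta_2$ are noisy copies of $c$, computed from $\mathcal S_1$ and $\mathcal S_2$. Then $y-\ell^{\mathsf T}u=e-\ell^{\mathsf T}\eta_1$ is independent of $v$. For bounded $a$ and $b$, it follows that

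$$\mathbb E\Big\{\frac{r\,a(y-\ell^{\mathsf T}u)}{\pi_\theta(y)}\,b(v)\Big\}=0\qquad\text{whenever }\mathbb Eb(v)=0. \tag{3.1}$$

This identity is exact at every noise level, which is why few complete metabolites are needed. Moreover, rapidly decaying $a$ and $b$ suppress the samples in which $y$ is very small and the weight is very large.

**Algorithm 3.1.**

1. Use $n_0$ pilot samples to construct factor scores $u_i$ and $v_i$ for the remaining samples.
2. Minimize a norm of the sample version of (3.1) over a rich family of pairs $(a,b)$.
3. Take one regularized, optimally weighted Gauss–Newton step.

## 4. Estimating the missingness mechanism using Algorithm 3.1

### 4.1. The factor scores in Step 1

For $l=1,2$, center the rows of the $|\mathcal S_l|\times n_0$ pilot data matrix. Let $T_l$ be the $K\times|\mathcal S_l|$ matrix whose $k$th row is the $k$th left singular vector, multiplied by $n_0^{1/2}$ and divided by the $k$th singular value. With bars denoting pilot means, define for each remaining sample

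$$u_i=T_1(y_{\mathcal S_1,i}-\bar y_{\mathcal S_1}),\qquad v_i=T_2(y_{\mathcal S_2,i}-\bar y_{\mathcal S_2}).$$

The *untrimmed* estimator uses $\chi_i=1$. The *trimmed* estimator uses $\chi_i=1\{\|u_i\|\le 2\|v_i\|+1\}$. We write $\mathbb E_n$ for the average over the $n-n_0$ remaining samples.

### 4.2. The global criterion in Step 2

The growth of the weights is measured by

$$\Lambda(t)=(1+t)^2\max_{j\le2}\sup_{|x|\le t}|(1/\Psi)^{(j)}(x)|.$$

Choose a smooth positive function $w$ such that

$$\sup_x|w^{(j)}(x)|\,\Lambda(M+M|x|)<\infty\qquad(j=0,1,2;\ M>0). \tag{4.1}$$

For logistic, probit and $t$ links, $w(x)=e^{-x^4}$ works. For any other link, take $w(x)=\sum_{j\in\mathbb Z}w_1(x-j)/\Lambda(j^2)$, where $w_1$ is smooth, positive on $(-1,1)$ and zero elsewhere. Put $w_0(v)=w(\|v\|^2)$.

Let $\mathcal H_d=L^2\{\mathbb R^d,(1+\|s\|^2)^{-d-2}ds\}$, and let $\Phi_d(x)\in\mathcal H_d$ be the function $s\mapsto\cos(s^{\mathsf T}x)+\sin(s^{\mathsf T}x)$. The map $\Phi_d$ is bounded and continuous, and $\Phi_1$ has two bounded continuous derivatives. Set $A(x)=w(x)\Phi_1(x)$. For $\beta=(\theta',\gamma)\in\mathbb R^{2+K}$, define

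$$W(\beta)=\frac{r\chi\,A(y-\gamma^{\mathsf T}u)}{\pi_{\theta'}(y)},\qquad \hat\phi=\frac{\mathbb E_n\{w_0(v)\Phi_K(v)\}}{\mathbb E_nw_0(v)},$$

$$\bar h(\beta)=\mathbb E_n\big[w_0(v)\,W(\beta)\otimes\{\Phi_K(v)-\hat\phi\}\big]\in\mathcal H_1\otimes\mathcal H_K .$$

Let $\tilde\beta$ be any measurable global minimizer of

$$\|\bar h(\beta)\|+n^{-1/2}\|\beta\|. \tag{4.2}$$

A minimizer exists because this criterion is continuous and coercive.

### 4.3. The update in Step 3

Put $\lambda_n=1/\log n$, $\hat\Gamma=\nabla\bar h(\tilde\beta)$ and $\hat\mu=\mathbb E_n\{w_0(v)W(\tilde\beta)\}/\mathbb E_nw_0(v)$. Define

$$\hat\xi=w_0(v)\{W(\tilde\beta)-\hat\mu\}\otimes\{\Phi_K(v)-\hat\phi\},\qquad\hat\Sigma=\mathbb E_n(\hat\xi\hat\xi^*),$$

$$\hat B=(\hat\Sigma+\lambda_n)^{-1}\hat\Gamma\{\hat\Gamma^*(\hat\Sigma+\lambda_n)^{-1}\hat\Gamma\}^{-1},\qquad \hat\beta=\tilde\beta-\hat B^*\bar h(\tilde\beta). \tag{4.3}$$

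Our estimate $\hat\theta$ consists of the first two coordinates of $\hat\beta$. The variance estimate $\hat V$ is the upper left $2\times2$ block of $\hat B^*\hat\Sigma\hat B$. Both can be computed from finite Gram matrices. The inverses exist with probability tending to one, and the estimates may be defined arbitrarily otherwise.

## 5. Theoretical guarantees

### 5.1. Assumptions

**Assumption 5.1.**

- (i) $\Psi$ is a twice continuously differentiable distribution function, $\dot\Psi>0$, and $(1+x^2)\dot\Psi(x)^2/[\Psi(x)\{1-\Psi(x)\}]$ is bounded.
- (ii) $\ell\ne0$.
- (iii) Either the support of $F$ contains a right half-line, or $\Psi$ is real analytic and the support of $F$ has a finite accumulation point.

**Remark 5.1.** Items (i) and (iii) hold for logistic, probit and $t$ links with *every* continuous error law $F$. Item (ii) is necessary, by Proposition 5.1 below.

**Assumption 5.2.** We have $\kappa\to\infty$, $n_0\to\infty$, $n_0/n\to0$ and $p_s/(n_0\kappa)\to0$. In addition, one of the following holds.

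- (A) The $e_{ji}$ are uniformly sub-Gaussian, $\log\Lambda(t)=O(t^2)$ as $t\to\infty$, and the estimator is untrimmed.
- (B) The $e_{ji}$ have uniformly bounded $q$th moments for some $q\ge4$, $\kappa^q/(n\log n)\to\infty$, and the estimator is trimmed.

**Remark 5.2.** A suitable $n_0$ exists whenever $p_s/(n\kappa)\to0$. Case (A) covers the three standard links, and it allows $\kappa\asymp p_s$ to diverge at any rate. Case (B) puts no restriction on the tail of the link. With the four moments assumed in [1] and $\kappa\asymp p_s$, it needs only $p_s\gg(n\log n)^{1/4}$.

### 5.2. Asymptotic normality

Let $\mathcal C$ be the linear span of the functions $k(e,c)=a(e)b(c)$ with $a\in C_c^\infty(\mathbb R)$, $b\in C_c^\infty(\mathbb R^K)$ and $\mathbb Eb(c)=0$. With $\sigma=\nabla_\theta\log\pi_\theta$, put

$$Q(k)=\mathbb E\{k^2/\pi_\theta(y)\}-\mathbb E\{\mathbb E(k\mid c)^2\},\qquad D(k)=\big(\mathbb E\{k\,\sigma(y)\},\ \mathbb E\{c\,\partial_ek\}\big)\in\mathbb R^{2+K}.$$

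The quadratic form $Q(k)$ is the variance of $rk/\pi_\theta(y)-\mathbb E(k\mid c)$. Lemma S1.1 shows that the linear map $D$ is onto. Therefore

$$x^{\mathsf T}\bar Vx=\inf\{Q(k):k\in\mathcal C,\ D(k)=x\} \tag{5.1}$$

defines a finite positive semidefinite matrix $\bar V$. Let $V$ be its upper left $2\times2$ block. It does not depend on $w$ or on the complete metabolites.

**Theorem 5.1.** *Suppose that $(\theta,\ell,F)$ satisfies Assumption 5.1 and that Assumption 5.2 holds. Let the data be generated by $(\theta_n,\ell_n,F_n)$, where $\theta_n\to\theta$, $\ell_n\to\ell$ and $F_n\to F$ weakly. Then*

$$n^{1/2}\hat V^{-1/2}(\hat\theta-\theta_n)\xrightarrow{d}N_2(0,I_2),\qquad \hat V\preceq V+o_P(1)I_2 .$$

A constant sequence gives the usual fixed-parameter statement. General sequences show that the inference is locally uniform.

For the two families of links verified in [1], the number of complete metabolites need not grow at all.

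**Theorem 5.2.** *Suppose that Assumption 5.1 holds with fixed parameters and a logistic or $t$ link. Let $\mathcal S_1,\mathcal S_2$ be fixed sets of $K$ metabolites each, with fixed invertible loading matrices and fixed sub-Gaussian error laws. Replace Step 1 by $n_0=0$, $u_i=y_{\mathcal S_1,i}$, $v_i=y_{\mathcal S_2,i}$ and $\chi_i=1$. Then $\hat V=O_P(1)$ and*

$$n^{1/2}\hat V^{-1/2}(\hat\theta-\theta)\xrightarrow{d}N_2(0,I_2).$$

### 5.3. Optimality

Let $\mathcal N_\epsilon$ be the set of $(\theta',\ell',F')$ with $\|\theta'-\theta\|+\|\ell'-\ell\|+d_{\rm TV}(F',F)<\epsilon$.

**Theorem 5.3.** *Suppose that Assumptions 5.1 and 5.2 hold, and that $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$. Let $z\in\mathbb R^2$, let $Z\sim N(0,1)$, and let $\mathcal L\ge0$ be bounded, continuous and nondecreasing. For every $\epsilon>0$ and all estimators $\hat t_n$, including those that use $G$ and $c_1,\dots,c_n$,*

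$$\liminf_{n}\sup_{\mathcal N_\epsilon}\mathbb E\,\mathcal L\big(n^{1/2}|\hat t_n-z^{\mathsf T}\theta'|\big)\ \ge\ \mathbb E\,\mathcal L\big\{(z^{\mathsf T}Vz)^{1/2}|Z|\big\}.$$

*Algorithm 3.1 attains this bound:*

$$\lim_{\epsilon\downarrow0}\limsup_{n}\sup_{\mathcal N_\epsilon}\mathbb E\,\mathcal L\big(n^{1/2}|z^{\mathsf T}(\hat\theta-\theta')|\big)=\mathbb E\,\mathcal L\big\{(z^{\mathsf T}Vz)^{1/2}|Z|\big\}.$$

If the weights are known to be light-tailed, one more moment is available. The *augmented* estimator modifies Step 3 by appending $\mathbb E_n\{r/\pi_{\theta'}(y)-1\}$ to $\bar h(\beta)$ and $r/\pi_{\tilde\theta}(y)-1$ to $\hat\xi$. Here $\tilde\theta$ denotes the first two coordinates of $\tilde\beta$.

**Corollary 5.1.** *In Theorem 5.1, let the parameters be fixed. Suppose that, for some neighborhood $\Theta$ of $\theta$,*

$$\mathbb E\Big[r\sup_{\theta'\in\Theta}\big\|\nabla_{\theta'}^j\{1/\pi_{\theta'}(y)\}\big\|^4\Big]<\infty\qquad(j=0,1,2). \tag{5.2}$$

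*Then the theorem holds for the augmented estimator, with $V$ replaced by a matrix $V^+\preceq V$. Moreover,*

$$V^+\preceq(M_b^{\mathsf T}\Omega_b^{-1}M_b)^{-1}$$

*for every vector of instruments $b(c)$ such that $\Omega_b=\mathbb E\{bb^{\mathsf T}(1-\pi_\theta)/\pi_\theta\}$ is finite and invertible and $M_b=\mathbb E(b\,\sigma^{\mathsf T})$ has rank two.*

**Remark 5.3.** For logistic and $t$ links, (5.2) follows from Assumption S7.1 of [1]. The covariance in their Theorem S8.1, written in our parametrization, is the right side above with $b$ consisting of the intercept and two factors. The comparison also covers the optimal instruments of [3, 4]. There is no conflict with Theorem 5.3, because the corollary is pointwise and (5.2) does not hold uniformly on $\mathcal N_\epsilon$.

Our last result explains the two conditions on the loadings.

**Proposition 5.1.**

*(i) If $\ell=0$, then $\theta$ is not identified, even when $c$ is observed.*

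*(ii) Let $\Psi$ be logistic or probit, let $G$ have compact support, and fix $(\alpha,\delta,\ell)$. Consider models $y=\ell^{\mathsf T}c+c^\dagger+e$, where $e$ is independent of $(c,c^\dagger)$. There are two sequences of such models, with a common fixed Laplace law for $e$ and bounded $\mathbb E(c^\dagger)^8$, whose mechanisms are $(\alpha,\delta)$ and $(\alpha,\delta-(\log n)^{-8})$, and whose laws for $\{(c_i,r_i,r_iy_i)\}_{i\le n}$ have total variation distance tending to zero.*

After regression on $c$ and standardization, $c^\dagger$ is an additional factor on which no complete metabolite loads. Thus a single such factor can reduce the locally uniform rate from $n^{-1/2}$ to a power of $\log n$. The same lower bound applies to the model that assumes only (1.1).

## 6. Discussion

The tail conditions in [1] are needed for the moment restriction (1.1), but not for the estimation problem itself once all factors are visible. The mechanism can then be estimated at the parametric rate from the part of the intensity distribution that is well observed.

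Our hypotheses do not contain those of [1] in every respect. Their Assumption S6.1 allows additional factors that the complete metabolites do not reveal, and Proposition 5.1 shows that Theorem 5.1 cannot extend to that case. We also take $K$ as known, impose Assumption 5.1(i) and (iii), and omit fixed observed instruments other than the intercept, as does the main text of [1].

Our results are asymptotic. We have not studied finite-sample behavior or algorithms for the nonconvex problem (4.2). It remains open whether the same conclusions hold when no metabolite is complete.

---

# Supplemental material

## S1. Global identification and the rank condition

For $c,c'$ in the support of $G$, write $m=\ell^{\mathsf T}c$ and $m'=\ell^{\mathsf T}c'$. We use three elementary facts.

- The differences $c-c'$ span $\mathbb R^K$, since $G$ has nonsingular covariance.
- If $J$ is continuous and $\mathbb E\{J(c)b(c)\}=0$ for all mean-zero $b\in C_c^\infty$, then $J$ is constant on the support of $G$.
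- By Assumption 5.1(iii), an identity on the support of $F$ holds for all large $e$, provided its two sides are analytic whenever $\Psi$ is.

**Lemma S1.1.** *Suppose that Assumption 5.1 holds.*

*(i) If $\mathbb E\{k(y-\gamma^{\mathsf T}c,c)\,\pi_\theta(y)/\pi_{\theta'}(y)\}=0$ for all $k\in\mathcal C$, then $(\theta',\gamma)=(\theta,\ell)$.*

*(ii) The map $D:\mathcal C\to\mathbb R^{2+K}$ is onto.*

*Proof.* (i) Let $\rho=\pi_\theta/\pi_{\theta'}$. For each $a\in C_c^\infty$, the continuous function

$$c\mapsto\int a\{e+(\ell-\gamma)^{\mathsf T}c\}\,\rho(e+\ell^{\mathsf T}c)\,F(de)$$

is constant on the support of $G$. Fix support points $c,c'$ and put $d=(\ell-\gamma)^{\mathsf T}(c-c')$. Translating $a$ gives

$$\int a(e+d)\,\rho(e+m)\,F(de)=\int a(e)\,\rho(e+m')\,F(de). \tag{S1.1}$$

This is an equality of Radon measures, so it holds for all nonnegative Borel $a$.

Suppose that $d\neq0$. Exchanging $c$ and $c'$ if needed, assume $d>0$. With $R(e)=\rho(e+m)/\rho(e+d+m')$, equation (S1.1) says that $\int\varphi(e-d)F(de)=\int\varphi R\,dF$ for all Borel $\varphi\ge0$. Choose a half-open interval $I$ of length $d$ with $F(I)>0$. By iteration,

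$$F(I+jd)=\int_I\prod_{i=0}^{j-1}R(e+id)\,F(de).$$

The function $\log\rho$ is a difference of two increasing functions that are bounded above. It therefore has finite variation on every right half-line. The intervals with endpoints $e+id+m$ and $e+id+d+m'$, $i\ge0$, cover each point at most $1+|m-m'-d|/d$ times. Hence $\sum_{i\ge0}|\log R(e+id)|\le C$ uniformly on $I$. The disjoint sets $I+jd$ then all have probability at least $\exp(-C)F(I)$, which is impossible. Thus $d=0$ for every pair, and $\gamma=\ell$.

Now choose a pair with $m\ne m'$. By (S1.1), $\rho(e+m)=\rho(e+m')$ on the support of $F$, and so for all large $e$. Since $\rho$ is eventually periodic and tends to one, it eventually equals one. As $\Psi$ is injective, $\theta'=\theta$.

(ii) Suppose that $(t,d_0)\in\mathbb R^2\times\mathbb R^K$ is orthogonal to the range of $D$. Put

$$\tau(y)=t^{\mathsf T}\sigma(y)=\{t_1(y-\delta)-t_2\}(\log\pi_\theta)'(y).$$

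Then $\int_1^\infty|\tau(y)|y^{-1}dy<\infty$. Comparing two support points as before, now with $d=d_0^{\mathsf T}(c-c')$, gives

$$\int a(e)\{\tau(e+m)-\tau(e+m')\}\,F(de)+d\int a'\,dF=0. \tag{S1.2}$$

This holds for $a\in C_c^\infty$, and hence for $a\in C_c^1$.

If $d\ne0$, let $U(e)=d^{-1}\int_{e+m'}^{e+m}\tau$. Equation (S1.2) becomes $\int\{a\exp(U)\}'\exp(-U)\,dF=0$. Thus $\exp(-U)F$ has zero distributional derivative, so $F$ has density $C\exp(U)$ with $C>0$. Fubini's theorem gives $\int_1^\infty|U(x)|x^{-1}dx<\infty$. The set $\{|U|\le1\}$ must then have infinite Lebesgue measure, which contradicts $F(\mathbb R)=1$. Hence $d_0=0$.

Taking $m\ne m'$ in (S1.2) now shows that $\tau$ is eventually periodic. The integrability of $|\tau(y)|/y$ forces $\tau$ to vanish eventually. Since $(\log\pi_\theta)'>0$, we get $t=0$. ∎

## S2. A mathematical justification of Step 1

**Lemma S2.1.** *Under Assumption 5.2, there are orthogonal matrices $O_l$, vectors $o_l$ and matrices $H_l$, all depending only on the pilot samples, such that for every remaining sample*

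$$O_1u=o_1+H_1c+\eta_1,\qquad O_2v=o_2+H_2c+\eta_2,\qquad \eta_l=O_lT_l\,(e_j)_{j\in\mathcal S_l}.$$

*Moreover, $o_l=o_P(1)$, $H_l=I_K+o_P(1)$ and $\kappa^{1/2}\|T_l\|\le1+o_P(1)$.*

*Proof.* Drop the index $l$. Write the centered pilot matrix as $(L\mathbf C^{\mathsf T}+\mathbf E)P$, where $P$ is the centering projection. For independent mean-zero entries, Latała's theorem [18] states that

$$\mathbb E\|\mathbf E\|\le C\Big\{\max_j\Big(\sum_i\mathbb Ee_{ji}^2\Big)^{1/2}+\max_i\Big(\sum_j\mathbb Ee_{ji}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb Ee_{ji}^4\Big)^{1/4}\Big\}.$$

Thus $\|\mathbf E\|=O_P(n_0^{1/2}+p_s^{1/2})=o_P\{(n_0\kappa)^{1/2}\}$. Also $n_0^{-1}\mathbf C^{\mathsf T}P\mathbf C=I_K+o_P(1)$. By Weyl's inequality, the $K$th singular value of the pilot matrix is at least $(n_0\kappa)^{1/2}\{1-o_P(1)\}$. This proves the bound on $T$ and gives $n_0^{-1/2}\|T\mathbf E\|=o_P(1)$.

The matrix $n_0^{-1/2}T(L\mathbf C^{\mathsf T}+\mathbf E)P$ has orthonormal rows, so $(TL)(TL)^{\mathsf T}=I_K+o_P(1)$. Polar decomposition gives an orthogonal $O$ with $H=OTL=I_K+o_P(1)$. Finally, $o=-H\bar c-OT\bar e=o_P(1)$, because $\|T\bar e\|\le n_0^{-1/2}\|T\mathbf E\|$. ∎

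Rotating $u$ only rotates $\gamma$, and rotating $v$ applies an isometry to $\mathcal H_K$. Neither changes $\chi$, $w_0$, $\hat\theta$ or $\hat V$, so we take $O_l=I_K$.

In the rest of this section and in Section S3, we condition on the pilot samples and treat $o_l\to0$, $H_l\to I_K$ and $\|T_l\|^2\le2/\kappa$ as deterministic. This loses nothing. Every subsequence has a further subsequence along which these statements hold almost surely, and bounded convergence then removes the conditioning.

**Lemma S2.2.** *For $M>0$, let $\Upsilon_M=w_0(v)\max_{j\le2}\sup_{\|\beta\|\le M}\|\nabla^jW(\beta)\|$. Under Assumption 5.2,*

$$\limsup_n\mathbb E\Upsilon_M^4<\infty,\qquad \mathbb P(\chi=0)=o\{(n\log n)^{-1/2}\}.$$

*Proof.* Let $\zeta=(\|u\|-2\|v\|)_+$. For large $n$, we have $\|H_1c\|\le2\|H_2c\|$ for all $c$, and hence

$$\zeta\le\tfrac12+\|\eta_1\|+2\|\eta_2\|.$$

For $\|\beta\|\le M$ and $x=y-\gamma^{\mathsf T}u$, we have $1+|y|+\|u\|\le C(1+|x|+\|v\|+\zeta)$. The chain rule therefore gives

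$$\|\nabla^jW(\beta)\|\le C\chi\max_{i\le2}|w^{(i)}(x)|\,\Lambda\{C(1+|x|+\|v\|+\zeta)\}\qquad(j\le2).$$

Since $\Lambda\ge1$ is nondecreasing, $\Lambda(t_1+t_2+t_3)\le\prod_i\Lambda(3t_i)$. Condition (4.1) now yields

$$\Upsilon_M\le C\chi\,\Lambda(C\zeta). \tag{S2.1}$$

In case (A), $\chi=1$ and $\Upsilon_M^4\le C\exp\{C(\|\eta_1\|^2+\|\eta_2\|^2)\}$. The coordinates of $\eta_l$ are sub-Gaussian with variance proxy $O(1/\kappa)\to0$, so the expectation is eventually bounded.

In case (B), $\chi=1\{\zeta\le1\}$, so $\Upsilon_M$ is bounded. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\mathbb E\|\eta_l\|^q\le C\kappa^{-q/2}$. Markov's inequality then gives $\mathbb P(\chi=0)\le C\kappa^{-q/2}$. ∎

## S3. The asymptotic distribution of the estimator

Put $\gamma_n=H_1^{-\mathsf T}\ell_n$, $\beta_n=(\theta_n,\gamma_n)$ and $\beta_0=(\theta,\ell)$, so that $\beta_n\to\beta_0$. The residual

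$$\varepsilon=y-\gamma_n^{\mathsf T}u=e-\gamma_n^{\mathsf T}(o_1+\eta_1)$$

is independent of $v$. Abbreviate $w_0=w_0(v)$ and $\Phi=\Phi_K(v)$, and define

$$\mu_n=\mathbb EA(\varepsilon),\qquad\phi_n=\mathbb E(w_0\Phi)/\mathbb Ew_0,\qquad \xi_n=w_0\{W(\beta_n)-\mu_n\}\otimes(\Phi-\phi_n),$$

$$h_n(\beta)=\mathbb E\{w_0W(\beta)\otimes(\Phi-\phi_n)\},\qquad\Gamma_n=\nabla h_n(\beta_n),\qquad\Sigma_n=\mathbb E(\xi_n\xi_n^*).$$

Let $\phi,\xi,h,\Gamma,\Sigma$ be the same objects under $(\theta,\ell,F)$ with $u=v=c$ and $\chi=1$.

**Lemma S3.1.** *Under the assumptions of Theorem 5.1, $h_n\to h$ pointwise, $\Gamma_n\to\Gamma$ and $\Sigma_n\to\Sigma$. The function $h$ is continuous and vanishes at no point other than $\beta_0$, and $\Gamma$ is injective. For each $k\in\mathcal C$ there is a $\varphi_k\in\mathcal H_1\otimes\mathcal H_K$ with*

$$\Gamma^*\varphi_k=-D(k),\qquad\langle\varphi_k,\Sigma\varphi_k\rangle=Q(k). \tag{S3.1}$$

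*Proof.* Couple the errors with laws $F_n$ so that they converge almost surely, and generate the indicators $r$ from one uniform variable. Since $u,v\to c$ and $\chi\to1$ in probability, all the integrands converge in probability. Lemma S2.2 makes them uniformly integrable, which gives the three limits. In the limit model, (S2.1) holds with $\zeta=0$, which gives continuity and justifies differentiation under the expectation.

Let $k=ab$ with $\mathbb Eb(c)=0$. The functions $a/w$ and $b/w_0$ belong to $C_c^\infty$, so their Fourier transforms decay faster than any power. Fourier inversion gives $\varphi_1\in\mathcal H_1$ and $\varphi_2\in\mathcal H_K$ with

$$\langle\varphi_1,A(x)\rangle=a(x),\qquad w_0(v)\langle\varphi_2,\Phi_K(v)\rangle=b(v).$$

In particular $\langle\varphi_2,\phi\rangle=0$. Set $\varphi_k=\varphi_1\otimes\varphi_2$, and take sums for general $k$. Then

$$\langle\varphi_k,h(\theta',\gamma)\rangle=\mathbb E\Big\{k(y-\gamma^{\mathsf T}c,c)\frac{\pi_\theta(y)}{\pi_{\theta'}(y)}\Big\},\qquad\langle\varphi_k,\xi\rangle=\frac{rk}{\pi_\theta(y)}-\mathbb E(k\mid c).$$

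These identities give (S3.1). The remaining claims follow from Lemma S1.1. ∎

*Proof of Theorem 5.1.* We repeatedly use Chebyshev's inequality in Hilbert space: an average of independent elements with bounded second moments is within $O_P(n^{-1/2})$ of its mean.

*Part 1: the moment at the true parameter.* We have $\mathbb E\{W(\beta_n)\mid y,u,v\}=\chi A(\varepsilon)$, where $A$ is bounded and $\varepsilon$ is independent of $v$. Therefore

$$\|\mathbb E\xi_n\|+\big\|\mathbb E[w_0\{W(\beta_n)-\mu_n\}]\big\|\le C\,\mathbb P(\chi=0)=o\{(n\log n)^{-1/2}\}. \tag{S3.2}$$

Also $\hat\phi-\phi_n=O_P(n^{-1/2})$ and $\mathbb E_n\{w_0(\Phi-\hat\phi)\}=0$. It follows that

$$\bar h(\beta_n)=\mathbb E_n\xi_n-\mathbb E_n[w_0\{W(\beta_n)-\mu_n\}]\otimes(\hat\phi-\phi_n)=\mathbb E_n\xi_n+O_P(n^{-1}). \tag{S3.3}$$

In particular, $\bar h(\beta_n)=O_P(n^{-1/2})$.

*Part 2: the global minimizer.* Comparing (4.2) at $\tilde\beta$ and at $\beta_n$ gives $\tilde\beta=O_P(1)$ and $\bar h(\tilde\beta)=O_P(n^{-1/2})$.

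By Lemma S2.2, the first two derivatives of $\bar h$ are $O_P(1)$ uniformly on each ball. The pointwise convergence $\bar h\to h$ in probability is therefore uniform on balls. Since $h$ is continuous and has no zero other than $\beta_0$, we obtain $\tilde\beta\to\beta_0$ in probability.

Next, $\nabla\bar h(\beta_n)=\Gamma_n+O_P(n^{-1/2})$, so

$$\bar h(\tilde\beta)-\bar h(\beta_n)=\{\Gamma+o_P(1)\}(\tilde\beta-\beta_n).$$

Injectivity of $\Gamma$ gives $\tilde\beta-\beta_n=O_P(n^{-1/2})$.

*Part 3: the update.* By Part 2 and (S3.2), $\hat\Gamma-\Gamma_n$ and $\hat\mu-\mu_n$ are $O_P(n^{-1/2})$. For a fixed $M>\|\beta_0\|$, with probability tending to one,

$$\|\hat\xi-\xi_n\|\le(1+\Upsilon_M)\,O_P(n^{-1/2}),$$

where the last factor is common to all samples. The fourth moment bound and Chebyshev's inequality in Hilbert–Schmidt norm then give $\|\hat\Sigma-\Sigma_n\|=O_P(n^{-1/2})$.

Define $B_n$ as in (4.3), using $(\Gamma_n,\Sigma_n)$. The resolvents have norm at most $\log n$, and

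$$\Gamma_n^*(\Sigma_n+\lambda_n)^{-1}\Gamma_n\succeq\Gamma_n^*\Gamma_n/(\|\Sigma_n\|+1)\succeq C^{-1}I$$

for large $n$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ now gives

$$\|B_n\|=O(\log n),\qquad\|\hat B-B_n\|=O_P(n^{-1/2}\log^3n).$$

Taylor's theorem gives $\bar h(\tilde\beta)=\bar h(\beta_n)+\hat\Gamma(\tilde\beta-\beta_n)+O_P(n^{-1})$. Let $V_n$ be the upper left block of $B_n^*\Sigma_nB_n$. Using $\hat B^*\hat\Gamma=I$ and (S3.3), we conclude that

$$\hat\beta-\beta_n=-\mathbb E_n(B_n^*\xi_n)+o_P(n^{-1/2}),\qquad\hat V=V_n+o_P(1). \tag{S3.4}$$

*Part 4: the variance.* Fix $z\in\mathbb R^2$, and put $\bar z=(z,0)$ and $\varphi_n=B_n\bar z$. The element $\varphi_n$ minimizes $\langle\varphi,(\Sigma_n+\lambda_n)\varphi\rangle$ subject to $\Gamma_n^*\varphi=\bar z$. If $D(k)=\bar z$, then

$$-\varphi_k+\Gamma_n(\Gamma_n^*\Gamma_n)^{-1}(\bar z+\Gamma_n^*\varphi_k)$$

satisfies the constraint and converges to $-\varphi_k$. By (S3.1) and (5.1),

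$$\limsup_n\{z^{\mathsf T}V_nz+\lambda_n\|\varphi_n\|^2\}\le z^{\mathsf T}Vz. \tag{S3.5}$$

For a lower bound, let $\pi=\pi_{\theta_n}(y)$ and $k_n=\chi w_0\langle\varphi_n,A(\varepsilon)\otimes(\Phi-\phi_n)\rangle$. The conditional variance of $\langle\varphi_n,\xi_n\rangle$ given $(y,u,v)$ is $k_n^2(1-\pi)/\pi$. The first two coordinates of the constraint read $z=-\mathbb E(k_n\nabla_\theta\pi/\pi)$. By Cauchy–Schwarz and Assumption 5.1(i),

$$\|z\|^2\le\mathbb E\Big\{\frac{k_n^2(1-\pi)}{\pi}\Big\}\,\mathbb E\Big\{\frac{\|\nabla_\theta\pi\|^2}{\pi(1-\pi)}\Big\}\le C\,z^{\mathsf T}V_nz .$$

*Part 5: the limit.* By Part 4, every subsequence has a further subsequence on which $V_n\to V_*$, with $0\prec V_*\preceq V$. Equation (S3.5) gives $\|\varphi_n\|^2=O(\log n)$. Hence $\langle\varphi_n,\xi_n\rangle$ has mean $o(n^{-1/2})$ by (S3.2), and fourth moment $O(\log^2n)$ by Lemma S2.2. Lyapunov's theorem, (S3.4) and $n_0/n\to0$ give, along this subsequence,

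$$n^{1/2}(\hat\theta-\theta_n)\xrightarrow{d}N_2(0,V_*),\qquad\hat V=V_*+o_P(1). \tag{S3.6}$$

Both conclusions follow. ∎

*Proof of Corollary 5.1.* The added moment has mean zero at $\theta$, and (5.2) supplies the bound of Lemma S2.2 for it near $\theta$. Its function $r/\pi_\theta-1$ equals $rk/\pi_\theta-\mathbb E(k\mid c)$ with $k=1$. Parts 3–5 therefore apply with $\mathcal C$ enlarged by the constants. Let $\bar V^+$ be the resulting matrix in (5.1), and let $V^+\preceq V$ be its upper left block. On the enlarged class,

$$Q(k)\ge D(k)^{\mathsf T}\bar V^+D(k). \tag{S3.7}$$

We extend (S3.7) to functions $k(c)$, for which $Q(k)=\mathbb E\{k^2(1-\pi_\theta)/\pi_\theta\}$ and $D(k)=(\mathbb E(k\sigma),0)$. First let $k$ be bounded. Choose uniformly bounded mean-zero $b_j\in C_c^\infty$ converging almost surely to $k-\mathbb Ek$, and choose $a\in C_c^\infty$ with $a(0)=1$. Apply (S3.7) to $\mathbb Ek+a(e/j)b_j(c)$. Both sides converge by dominated convergence, because $\mathbb E(1/\pi_\theta)<\infty$ and $\|\sigma\|^2\le C/\pi_\theta$. For unbounded $k$ with $Q(k)<\infty$, truncate. The Cauchy–Schwarz bound of Part 4 gives $\mathbb E(|k|\|\sigma\|)<\infty$, so both sides again converge.

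Finally, take $k=z^{\mathsf T}(M_b^{\mathsf T}\Omega_b^{-1}M_b)^{-1}M_b^{\mathsf T}\Omega_b^{-1}b(c)$. It satisfies $D(k)=\bar z$ and $Q(k)=z^{\mathsf T}(M_b^{\mathsf T}\Omega_b^{-1}M_b)^{-1}z$. ∎

## S4. A fixed number of complete metabolites

We use two facts.

- *Deconvolution.* If a finite signed measure has zero convolution with a sub-Gaussian law, then it is zero. Indeed, the characteristic function of that law is analytic, and hence nonzero on a dense set. The same argument applies to a finite measure plus the derivative of a finite measure.
- *Landau's theorem* [19, Chapter II, §5]. The Laplace transform of a positive measure on a half-line cannot be continued analytically across the real point at a finite abscissa of convergence.

*Proof of Theorem 5.2.* The population objects no longer depend on $n$, and the true parameter is $(\theta,L_1^{-\mathsf T}\ell)$. Let $\eta_1,\eta_2$ be the error vectors of the two sets. We have $\|u\|\le C(1+\|v\|+\|\eta_1\|+\|\eta_2\|)$ and $\Lambda(t)\le Ce^{Ct}$. The proof of (S2.1) therefore gives $\mathbb E\Upsilon_M^4<\infty$.

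It remains to prove that the population moment has a unique zero and an injective derivative there. Parts 1–5 then apply, with the upper bound in Part 4 obtained from the feasible point $\Gamma_n(\Gamma_n^*\Gamma_n)^{-1}\bar z$.

As in Lemma S3.1, we may test against all $a,b\in C_c^\infty$ with $\mathbb Eb(v)=0$. These classes are affine invariant, so we take $u=c+\eta_1$ and $v=c+\eta_2$. It suffices to recover (S1.1) and (S1.2), since the proof of Lemma S1.1 then applies unchanged.

*Uniqueness.* Let $(\theta',\gamma)$ be a zero. Let $N$ be the law of $-\gamma^{\mathsf T}\eta_1$, and put $\tilde a(x)=\int a(x+s)N(ds)$. For $a\ge0$, the function

$$J(c)=\int\tilde a\{e+(\ell-\gamma)^{\mathsf T}c\}\,\rho(e+\ell^{\mathsf T}c)\,F(de)$$

is finite and continuous, because $\rho$ grows at most exponentially and $\tilde a$ decays faster than any exponential. The moment equations say that $JG$ and a constant multiple of $G$ have the same convolution with the law of $\eta_2$. In particular, the positive measure $JG$ is finite. Deconvolution shows that $J$ is constant on the support of $G$.

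Hence $\Delta*N=0$, where $\Delta$ is the signed Radon measure given by the left side of (S1.1) minus the right side. For a $t$ link, $\rho$ is bounded, so $\Delta$ is finite and therefore zero.

For the logistic link, $\Delta$ may be infinite. Write $\hat\mu(z)=\int e^{zx}\mu(dx)$ for the Laplace transform of a measure $\mu$. Put $\nu=\rho(\cdot+m')F$ and $R_0=\rho(\cdot+m)/\rho(\cdot+m')$. Then $\Delta$ is the translate of $R_0\nu$ by $d$, minus $\nu$.

On a suitable right half-line, $R_0-1$ is $O(e^{-\epsilon x})$ for some $\epsilon>0$. It also does not change sign there, since its numerator is a finite sum of real exponentials. Let $\nu_+$ be the restriction of $\nu$ to that half-line, let $\Delta_+$ be the corresponding part of $\Delta$, and let $\Delta_-=\Delta-\Delta_+$.

The transform of $\Delta_+$ converges absolutely for real $z\le0$. That of $\Delta_-$ does so for all $z\ge z_0$, for some $z_0$. Since $\Delta_+*N=-\Delta_-*N$, this common measure has an entire Laplace transform. Also $\hat N$ is entire and positive on $\mathbb R$. Thus $\hat\Delta_+$ has a meromorphic continuation with no real poles.

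If $d=0$, then $\Delta_+=(R_0-1)\nu_+$ has one sign, and Landau's theorem shows that its transform converges everywhere. If $d\ne0$, let $z_*\ge0$ be the abscissa of convergence of $\hat\nu_+$. For $\operatorname{Re}z<z_*$,

$$(e^{zd}-1)\hat\nu_+(z)=\hat\Delta_+(z)-e^{zd}\int e^{zx}\{R_0(x)-1\}\,\nu_+(dx).$$

If $z_*$ were finite, the right side would be analytic near $z_*$, and $\hat\nu_+$ would continue meromorphically across $z_*$. A pole there would require $z_*=0$, and is excluded because $\nu_+$ is finite. This contradicts Landau's theorem, so $z_*=\infty$.

In both cases $e^{z_0x}\Delta$ is finite, and its convolution with $e^{z_0x}N$ vanishes. The latter measure has an analytic Fourier transform. Hence $\Delta=0$, which is (S1.1).

*Injectivity.* If $(t,d_0)$ is in the kernel of the derivative, then

$$\mathbb E\big[b(v)\{a(\varepsilon)\tau(y)+a'(\varepsilon)\,d_0^{\mathsf T}(c+\eta_1)\}\big]=0 .$$

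The term $a'(\varepsilon)d_0^{\mathsf T}\eta_1$ is independent of $v$ and drops out. For both links $\tau$ is Lipschitz. The conditional mean given $c$ of the remaining expression in braces is therefore continuous and $O(1+\|c\|)$. By deconvolution, it is constant on the support of $G$.

This gives (S1.2) with $\tilde a$ in place of $a$, where now $\gamma=\ell$. Since $\tau(\cdot+m)-\tau(\cdot+m')$ is bounded, a second deconvolution gives (S1.2) itself. ∎

## S5. Lower bounds

We use the following form of the local asymptotic minimax theorem [20, Theorem 8.11]. Suppose that $\{P_\vartheta\}$ is differentiable in quadratic mean at $\vartheta=0$, with score $s\ne0$, and that the estimand has derivative $g$ there. For any estimator sequence, take the lower limit of the maximal risk over $\vartheta\in n^{-1/2}I$. The supremum of this quantity over finite sets $I$ is at least $\mathbb E\mathcal L(|gZ|/\|s\|)$.

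*Proof of Theorem 5.3.* Given $c$, the complete metabolites carry no information about $(\theta,\ell,F)$. They only randomize the estimator, so we take the observation to be $(c,r,ry)$.

*Submodels.* Fix $\omega\in(0,1)$ with $1-\omega<\epsilon/2$. For $x=(t,d)\in\mathbb R^2\times\mathbb R^K$, $a\in C_c^\infty$ and small $\vartheta$, define $P_\vartheta$ as follows. Draw $c\sim G$. On $\{r=1\}$, let $y$ have the subprobability density

$$p_\vartheta(y\mid c)=\omega\,\{(1+\vartheta a)f\}\big(y-(\ell+\vartheta d)^{\mathsf T}c\big)\,\pi_{\theta+\vartheta t}(y),$$

and assign the remaining mass to $\{r=0\}$.

Each $P_\vartheta$ is a total variation limit of laws generated by $\mathcal N_\epsilon$ with the same value $\theta+\vartheta t$. To see this, complete $\omega(1+\vartheta a)F$ to a probability measure by adding a multiple of the law of $e-M$, and let $M\to\infty$. The probability of recording a value from the added component tends to zero. Since $\mathcal L$ is bounded, for every $n$ the supremum of the risk over $\mathcal N_\epsilon$ is at least the risk under $P_\vartheta$.

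The family is differentiable in quadratic mean. Indeed, $\sqrt f$ has a square integrable derivative and $\nabla_\theta\sqrt{\pi_\theta}$ is bounded, locally uniformly in $\theta$. Thus $\sqrt{p_\vartheta(\cdot\mid c)}$ is differentiable in $L^2(dy)$, with difference quotients of norm at most $C(1+\|c\|)$. The mass at $r=0$ is at least $(1-\omega)/2$, so its square root has the same properties. Dominated convergence in $c$ finishes the verification. On $\{r=1\}$, the score is

$$s^{(1)}(e,c)=t^{\mathsf T}\sigma(y)-d^{\mathsf T}c\,f'(e)/f(e)+a(e).$$

*The least favorable directions.* Let $\mathcal G$ be the Hilbert space of $s\in L^2(P_0)$ with conditional mean zero given $c$. We keep $\mathbb E$ for expectation under $F\times G$. Each $s\in\mathcal G$ is determined by its value $s^{(1)}$ on $\{r=1\}$, and Cauchy–Schwarz gives

$$\omega\,\mathbb E\{\pi_\theta(s^{(1)})^2\}\le\|s\|^2\le\frac{\omega}{1-\omega}\,\mathbb E\{\pi_\theta(s^{(1)})^2\}. \tag{S5.1}$$

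For $k\in\mathcal C$, put $\psi_k=rk/(\omega\pi_\theta)-\mathbb E(k\mid c)\in\mathcal G$. Then

$$\|\psi_k\|^2\ge Q(k),\qquad\langle\psi_k,s\rangle=\mathbb E(k\,s^{(1)}).$$

If $s$ is the score for $(x,a)$, integration by parts gives $\langle\psi_k,s\rangle=x^{\mathsf T}D(k)$. As $D$ is onto, the score determines $x$.

Suppose that $s\in\mathcal G$ is orthogonal to every $\psi_k$. Fix $b_0\in C_c^\infty$ with $\mathbb Eb_0=1$, and let $\bar a(e)=\int s^{(1)}(e,c)b_0(c)\,G(dc)$. For all $a,b\in C_c^\infty$,

$$\mathbb E\{ab\,(s^{(1)}-\bar a)\}=\mathbb E\{a\,(b-b_0\mathbb Eb)\,s^{(1)}\}=0.$$

Hence $s^{(1)}=\bar a(e)$ almost everywhere. By (S5.1) and the density of $C_c^\infty$ in $L^2\{\mathbb E(\pi_\theta\mid e)F(de)\}$, the element $s$ is a limit of scores with $x=0$.

Let $v_*=\sup(z^{\mathsf T}t)^2/\|s\|^2$, the supremum being over nonzero scores. We claim that $v_*\ge z^{\mathsf T}Vz$. If $v_*$ is finite, the Riesz theorem gives $\psi\in\mathcal G$ with $\|\psi\|^2\le v_*$ and $\langle\psi,s\rangle=z^{\mathsf T}t$ for every score. This $\psi$ is orthogonal to the scores with $x=0$. By the previous paragraph, it is the limit of a sequence $\psi_{k_j}$. Pairing with the scores gives $D(k_j)\to\bar z$. Therefore

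$$v_*\ge\lim_j\|\psi_{k_j}\|^2\ge\lim_jD(k_j)^{\mathsf T}\bar VD(k_j)=z^{\mathsf T}Vz .$$

The minimax theorem, applied to submodels approaching the supremum $v_*$, proves the lower bound.

*Attainment.* If the second assertion failed, there would be sample sizes $n_j\to\infty$ and parameters in $\mathcal N_{1/j}$ at which the risk exceeded the bound by a fixed amount. These parameters satisfy the hypotheses of Theorem 5.1. By (S3.6) and $V_*\preceq V$, the upper limit of the risk conditional on the pilot samples is at most the bound. Since $\mathcal L$ is bounded, the same holds unconditionally, which is a contradiction. ∎

*Proof of Proposition 5.1.* (i) Fix $\alpha'\in(0,\alpha)$ and let $\theta'=(\log\alpha',\delta')$. The ratio $\pi_\theta/\pi_{\theta'}$ is bounded, locally uniformly in $\delta'$. Hence $\delta'\mapsto\int(\pi_\theta/\pi_{\theta'})\,dF$ is continuous. It tends to $\int\pi_\theta\,dF<1$ as $\delta'\to-\infty$, and to infinity as $\delta'\to\infty$. For some $\delta'$, the measure $F'=(\pi_\theta/\pi_{\theta'})F$ is therefore a probability measure. The parameters $(\theta',0,F')$ and $(\theta,0,F)$ give the same observed law.

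(ii) Let $f_0$ be the standard logistic density, for which $|f_0'|,|f_0''|\le f_0$. Put $\epsilon_n=(\log n)^{-8}$. Let $\pi$ and $\pi_n$ be the two mechanisms, and let $\rho_n=\pi/\pi_n\le1$.

For both links, $(\log\Psi)''$ is bounded. Thus $1-\rho_n(y)\le C\epsilon_n(1+|y|)$, and the first two derivatives of $\log\rho_n$ are uniformly bounded. In particular, on the support of $G$,

$$0\le g_n(c):=1-\int f_0(y-\ell^{\mathsf T}c)\rho_n(y)\,dy\le C\epsilon_n .$$

In the first model, let $y$ have conditional density $f_0(y-\ell^{\mathsf T}c)$. In the second, use

$$f_n(y\mid c)=f_0(y-\ell^{\mathsf T}c)\rho_n(y)+g_n(c)f_0(y+M\log n).$$

The densities of the recorded values differ by $g_n(c)f_0(y+M\log n)\pi_n(y)$. For a large constant $M$, this integrates to $O(n^{-2})$. The $n$-sample laws are therefore at total variation distance $O(n^{-1})$. Also $\mathbb E(y-\ell^{\mathsf T}c)^8\le C+C\epsilon_n\log^8n=O(1)$ in both models.

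Both conditional densities satisfy $|f''|\le C_0f$ for a constant $C_0$ that does not depend on $n$ or $c$. Fix $s>0$ with $s^2<1/C_0$. Then $f-s^2f''$ is a probability density, and its convolution with the Laplace law of scale $s$ is $f$, as Fourier transformation shows. Let $\ell^{\mathsf T}c+c^\dagger$ have this conditional density, and let $e$ be an independent Laplace variable of scale $s$. This gives the stated representation, and Jensen's inequality bounds $\mathbb E(c^\dagger)^8$. ∎
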